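\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\re{\mathbb R}
\def\intC{{\rm int}(C)}

\begin{document}

\title{\Large\bf A branching extragradient method for vector quasi-equilibrium problems without strong dual solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a strongly convergent extragradient method for vector quasi-equilibrium problems in reflexive Banach spaces. Mohebbi's convergence theorem assumes a quasi-nonexpansive constraint map and a point satisfying the dual inequality for all criteria simultaneously on the whole ambient set. We relax both assumptions. With finitely many criteria, a weak dual solution is enough. If the bifunction is monotone up to a compact term and the constraint map is Lipschitz, with any constant, for a compact seminorm, then the method converges to a solution whenever there is one. All subproblems are convex, but the method branches. We show that no deterministic method works without our compactness assumptions. We also show that, under the weak dual condition with a fixed number $m\ge3$ of criteria, the oracle complexity of Lipschitz vector variational inequalities is $2^{\Theta(\varepsilon^{-2})}$.
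\end{abstract}

\medskip

{\bf AMS Classification Number:} 90C29, 90C33, 65K15, 90C60.

\section{Introduction}\label{s1}

Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $E$, and $Y\ne\{0\}$ is a real Banach space ordered by a closed convex pointed cone $C$ with $\intC\neq\emptyset$. Given $f:E\times E\to Y$ and $T:K\to{\cal P}(K)$, the {\it vector quasi-equilibrium problem} VQEP$(f,T)$ asks for a point of
\[
S(f,T)=\big\{x\in K:\ x\in T(x),\ \ f(x,y)\notin-\intC\ \ \forall y\in T(x)\big\}.
\]
Its special cases include multiobjective optimization, quasi-variational inequalities and generalized Nash games.

The extragradient method goes back to Korpelevich \cite{Kor}. A version with a linesearch was analyzed in \cite{IS}, and Iusem and Mohebbi \cite{IM} extended it to vector equilibrium problems in Banach spaces. For scalar problems, monotonicity can be replaced by solvability of the dual (Minty) problem; see \cite{BD,DHF} for fixed constraints and \cite{VSNV} for moving ones. The result closest to ours is due to Mohebbi \cite[Theorem 3.1]{Mo}. Suppose that $f$ vanishes on the diagonal, is $C$-convex in its second argument and is uniformly continuous on bounded sets. Suppose also that $T$ has nonempty closed convex values and is lower semicontinuous, demiclosed and quasi-nonexpansive for a Bregman distance. (These are conditions B1--B4 of \cite{Mo}.) Then his algorithm SEML converges strongly to a solution if its iterates are well defined and bounded, and this is guaranteed when
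\begin{equation}\label{DS}
DS(f,T)=\big\{p\in K:\ p\in T(p),\ \ f(y,p)\in-C\ \ \forall y\in K\big\}\neq\emptyset.
\end{equation}

We call the points of $DS(f,T)$ strong dual solutions. Their existence is restrictive for two reasons. First, if $f(x,y)=G(y)-G(x)$ and $C=\re^m_+$, such a point minimizes all components of $G$ at once. The dual condition that corresponds to weak Pareto optimality is the {\it weak dual condition} (cf.\ \cite{Gi,La})
\begin{equation}\label{WD}
p\in T(p),\qquad f(y,p)\notin\intC\quad\forall y\in K.
\end{equation}
Second, a strong dual solution solves the equilibrium problem on all of $K$, so the moving constraint is inactive there. The dual problem that takes this constraint into account is
\begin{equation}\label{QD}
p\in T(p),\qquad f(y,p)\in-C\quad\forall y\in T(p).
\end{equation}
It is stated in \cite{Mo}, but SEML can break down when only \eqref{QD} is solvable (Example \ref{ex1}).

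Other methods do allow active moving constraints in scalar quasi-variational inequalities. Nesterov and Scrimali \cite{NS} assume strong monotonicity and a slowly varying constraint set. Kanzow and Steck \cite{KS} work in Banach spaces under weak Mosco continuity and obtain results on limit points of subsequences. Jardim, Sagastiz\'abal and Solodov \cite{JSS} prove convergence in $\re^n$ under calmness conditions with small moduli, and for a class of moving sets. For fixed constraints in $\re^n$, one can also minimize a gap function globally \cite{LPR}.

We improve \cite[Theorem 3.1]{Mo} by giving an algorithm whose whole sequence of iterates converges strongly under one hypothesis (Definition \ref{RD}), which holds in each of the following situations.
\begin{itemize}
\item[i)] Conditions B1--B4 and \eqref{DS} hold. Here the algorithm can be run without branching.
\item[ii)] Conditions B1--B4 hold, $\dim Y<\infty$, and only the weak dual problem \eqref{WD} is solvable.
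\item[iii)] Only \eqref{QD} is solvable, $f$ is Lipschitz on bounded sets, and $T$ is Lipschitz for a compact seminorm. The constants are arbitrary and unknown, and $T$ need not be quasi-nonexpansive.
\item[iv)] The map $T$ is as in (iii), $\dim Y<\infty$, $f$ is monotone up to a compact term, and $S(f,T)\ne\emptyset$. No dual hypothesis is made.
\end{itemize}
We are not aware of earlier strongly convergent methods in cases (ii)--(iv), even for scalar problems in (iii) and (iv).

Under \eqref{DS}, every iteration yields one convex set that contains the dual solutions. Under our hypothesis it only yields finitely many convex sets, an unknown one of which contains a given target point. We therefore keep a tree of convex sets. The main difficulty is to prevent the iterates from alternating between branches, and we overcome it by comparing the nodes at depth $n$ only to precision about $2^{-n}$.

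Several ingredients are borrowed. The projection onto $T(v^k)$, the associated half-space and the form of the linesearch are adapted from \cite{Mo}. Projecting a fixed point onto decreasing convex sets is the shrinking projection technique \cite{TTK}, used for nonmonotone problems in \cite{BD,DHF}. Scalarizing by a maximum over a compact subset of the dual cone comes from vector steepest descent \cite{GS}, and best-first search is classical in branch and bound \cite{HT}.

Section \ref{s2} contains the assumptions and the relaxed dual condition. Section \ref{s3} presents the algorithm and its convergence. Section \ref{s4} gives examples, and then shows that neither our compactness assumptions nor an exponential worst-case cost can be avoided.

\section{Preliminaries}\label{s2}

We write $\langle x,u\rangle$ for the value of a functional $u$ at $x$, and $B(x,r)$ for a closed ball. The Bregman distance of a convex G\^ateaux differentiable function $g:E\to\re$ is
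\[
D_g(x,y)=g(x)-g(y)-\langle x-y,g'(y)\rangle .
\]
We fix such a function and assume the following.
\begin{itemize}
\item[G1:] $g$ is bounded on bounded sets, and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\item[G2:] For each $x$, the function $D_g(x,\cdot)$ has bounded sublevel sets.
\item[G3:] If $\{x^k\}$ is bounded and either $D_g(x^k,x)\to0$ or $D_g(x,x^k)\to0$, then $x^k\to x$.
\end{itemize}
Conditions H1--H4 of \cite{Mo} imply G1--G3; see \cite[Propositions 2.4 and 2.6]{Mo}. Moreover, every reflexive space carries such a function. Indeed, it has an equivalent norm that is smooth and locally uniformly convex \cite{Tr}. The square $g$ of this norm satisfies G1. It satisfies G2 because $D_g(x,y)\ge(\|x\|-\|y\|)^2$, and G3 because
\[
g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\le\min\{D_g(x,y),D_g(y,x)\}.
\]

By G3, $g$ is strictly convex. Hence, by G1, $D_g(\cdot,v)$ has a unique minimizer $\Pi_Q(v)$ on every nonempty closed convex set $Q$. The optimality condition for this minimizer reads
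\begin{equation}\label{three}
D_g(w,\Pi_Q(v))+D_g(\Pi_Q(v),v)\le D_g(w,v)\qquad\forall w\in Q.
\end{equation}

Our standing assumptions on the problem are the following consequences of B1--B4.
\begin{itemize}
\item[A1:] For each $x$, $f(x,x)=0$ and $f(x,\cdot)$ is $C$-convex, that is, $tf(x,y)+(1-t)f(x,z)-f(x,ty+(1-t)z)\in C$ for all $y,z\in E$ and $t\in[0,1]$.
\item[A2:] $f$ is bounded on bounded sets, and $f(x^k,\cdot)\to f(x,\cdot)$ uniformly on bounded sets whenever $x^k\to x$.
\item[A3:] The values of $T$ are nonempty, closed and convex. If $v^k\to v$ in $K$, then each $w\in T(v)$ is the limit of some sequence $w^k\in T(v^k)$. If in addition $d(v^k,T(v^k))\to0$, then $v\in T(v)$.
\end{itemize}
Put $P_T(v)=\Pi_{T(v)}(v)$. As in \cite{Mo}, $T$ is {\it quasi $D_g$-nonexpansive} if it has a fixed point and $D_g(p,P_T(v))\le D_g(p,v)$ whenever $p\in T(p)$ and $v\in K$.

Let $\Sigma$ be the set of $c\in Y^*$ of norm one that are nonnegative on $C$. By the separation theorem,
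\begin{equation}\label{sep}
w\notin\intC\quad\Longleftrightarrow\quad\langle w,c\rangle\le0\ \text{ for some }c\in\Sigma .
\end{equation}
The algorithm has two set parameters: a nonempty {\it norm compact} set $\Lambda\subset\Sigma$, and a nonempty {\it norm compact} set $\Gamma=-\Gamma\subset E^*$. They define
\[
\xi(w)=\min_{c\in\Lambda}\langle w,c\rangle,\qquad
\zeta(w)=\max_{c\in\Lambda}\langle w,c\rangle,\qquad
|x|_\Gamma=\max_{u\in\Gamma}\langle x,u\rangle .
\]
The functions $\xi$ and $\zeta$ are $1$-Lipschitz on $Y$, and $|\cdot|_\Gamma$ is a continuous seminorm on $E$, which we call a compact seminorm. If $\dim Y<\infty$, we may take $\Lambda=\Sigma$. By Schauder's theorem, $x\mapsto\|\Phi x\|$ is a compact seminorm for every compact linear operator $\Phi$ on $E$. In particular, so is the norm itself when $\dim E<\infty$.

\begin{lemma}\label{basic}
Let $B\subset E$ be bounded.
\begin{itemize}
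\item[i)] On $B$, $g$ is Lipschitz and $g'$ is bounded. The function $D_g$ is continuous, and $D_g(z,x)/\|z\|\to\infty$ as $\|z\|\to\infty$, uniformly for $x\in B$.
\item[ii)] There is $L$ such that, for all $x\in B$ and $c\in\Sigma$, the convex function $\langle f(x,\cdot),c\rangle$ is $L$-Lipschitz on $B$ and is at least $-L\|\cdot-x\|$ on $E$. The same holds for $\zeta(f(x,\cdot))$, and $\zeta\circ f$ is continuous.
\item[iii)] If $x\in T(x)$ and $\zeta(f(x,w))+D_g(w,x)\ge0$ for all $w\in T(x)$, then $x\in S(f,T)$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that a convex function on $E$ is bounded in absolute value by $N$ on $B+B(0,1)$. Then it has subgradients at all points of $B$, and their norms are at most $2N$. Apply this to $g$ and to $\langle f(x,\cdot),c\rangle$. Together with G1, A1, A2 and the norm-to-weak$^*$ continuity of $g'$ (see \cite{Ph}), this gives (i) and (ii).

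For (iii), apply the hypothesis at $x+t(w-x)$. By convexity,
\[
0\le t\,\zeta(f(x,w))+D_g(x+t(w-x),x)=t\,\zeta(f(x,w))+o(t)\qquad(t\downarrow0).
\]
So $\zeta(f(x,w))\ge0$, and $-f(x,w)\notin\intC$ by \eqref{sep}.
\end{proof}

The next condition replaces both \eqref{DS} and quasi-nonexpansiveness.

\begin{definition}\label{RD}
A point $p\in K$ is a {\it relaxed dual solution} if for each bounded set $B\subset K$ there is $L\ge0$ such that
\begin{align}
D_g(p,P_T(v))&\le D_g(p,v)+L|v-p|_\Gamma&&\forall v\in B,\label{R1}\\
\xi(f(y,p))&\le L|v-p|_\Gamma+L\|y-v\|^2&&\forall v\in B,\ \forall y\in T(v)\cap B.\label{R2}
\end{align}
The set of these points, which depends on $g$, $\Lambda$ and $\Gamma$, is denoted by $RD(f,T)$.
\end{definition}

\begin{definition}
The map $T$ is {\it $\Gamma$-Lipschitz} if for each bounded $B\subset K$ there is $L$ with
\[
d(y,T(v'))\le L|v-v'|_\Gamma\qquad\forall v,v'\in B,\ \forall y\in T(v)\cap B.
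\]
The bifunction $f$ is {\it $\Gamma$-monotone} if for each bounded $B\subset K$ there is $L$ with
\[
\zeta\big(f(x,y)+f(y,x)\big)\le L|x-y|_\Gamma^2\qquad\forall x,y\in B.
\]
\end{definition}

A $\Gamma$-Lipschitz map with nonempty closed convex values satisfies A3. A $C$-monotone bifunction, meaning that $f(x,y)+f(y,x)\in-C$, is $\Gamma$-monotone for every $\Gamma$.

\begin{proposition}\label{suff}
A point $p\in T(p)$ belongs to $RD(f,T)$ in each of the following cases.
\begin{itemize}
\item[i)] $T$ is quasi $D_g$-nonexpansive, and $\xi(f(y,p))\le0$ for all $y\in K$.
\item[ii)] $T$ is $\Gamma$-Lipschitz, $f(\cdot,p)$ is Lipschitz on bounded sets, and $\xi(f(y,p))\le0$ for all $y\in T(p)$.
\item[iii)] $T$ is $\Gamma$-Lipschitz, $f$ is $\Gamma$-monotone, and $\zeta(f(p,y))\ge0$ for all $y\in T(p)$.
\end{itemize}
\end{proposition}
\begin{proof}
In case (i), take $L=0$. In the other cases, fix a bounded set $B\subset K$ containing $p$. The constants $L_j$ below do not depend on $v$ or $y$.

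For $v\in B$, choose $p'\in T(v)$ with $\|p'-p\|\le L_1|v-p|_\Gamma$. Since $D_g(P_T(v),v)\le D_g(p',v)$, Lemma \ref{basic}(i) shows that $P_T(B)$ is bounded. The function $w\mapsto D_g(w,P_T(v))-D_g(w,v)$ is affine, and its slope $g'(v)-g'(P_T(v))$ is bounded for $v\in B$. By \eqref{three} it is nonpositive at $p'$. This proves \eqref{R1}.

For $y\in T(v)\cap B$, choose $y'\in T(p)$ with $\|y'-y\|\le L_1|v-p|_\Gamma$. In case (ii),
\[
\xi(f(y,p))\le\xi(f(y',p))+L_2\|y-y'\|\le L_1L_2|v-p|_\Gamma .
\]
In case (iii), Lemma \ref{basic}(ii) gives $\zeta(f(p,y))\ge\zeta(f(p,y'))-L_3\|y-y'\|\ge-L_1L_3|v-p|_\Gamma$. Testing with a functional $c\in\Lambda$ that attains $\zeta(f(p,y))$, we get
\[
\xi(f(y,p))\le\zeta\big(f(y,p)+f(p,y)\big)-\zeta(f(p,y))\le L_4|y-p|_\Gamma^2+L_1L_3|v-p|_\Gamma .
\]
Finally, $|y-p|_\Gamma^2\le2|y-v|_\Gamma^2+2|v-p|_\Gamma^2\le L_5(\|y-v\|^2+|v-p|_\Gamma)$. So \eqref{R2} holds in both cases.
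\end{proof}

\section{Branching extragradient method with linesearch and strong convergence}\label{s3}

We now define the {\bf Branching Extragradient Method with Linesearch (BEML)}. Conditions G1--G3 and A1--A3 are in force throughout this section. For $t>0$, fix finite $t$-nets $\Lambda[t]\subset\Lambda$ and $\Gamma[t]\subset\Gamma$.

The method maintains a number $M$ and a finite rooted tree. The root has depth $0$, and the children of a node are ordered when they are created. Each node $\sigma$ carries a closed convex set $Q_\sigma$, possibly empty. The {\it value} of a leaf is
\[
\rho(\sigma)=\inf\{D_g(w,v^0):w\in Q_\sigma\}\in[0,+\infty],
\]
and the value of any other node is the least value of its children. We put $\lfloor+\infty\rfloor=+\infty$.

\bigskip
\noindent{\bf 1. Initialization}: Choose $v^0\in K$ and $\theta\in(0,1)$. Set $M=1$, and let the tree consist of a root carrying $K\cap B(v^0,M)$. Perform Steps 2--4 for $k=0,1,\dots$

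\medskip
\noindent{\bf 2. Selection}: If the root has value $+\infty$, {\it restart}: double $M$ and replace the tree by a root carrying $K\cap B(v^0,M)$.

Descend from the root to a leaf, passing from a node of depth $n$ to the first of its children $\sigma$ that minimizes
\begin{equation}\label{rule}
\lfloor 2^n\rho(\sigma)\rfloor .
\end{equation}
Let $Q$ be the set carried by this leaf, and put $v^k=\Pi_Q(v^0)$.

\medskip
\noindent{\bf 3. Extragradient step}: Put $x^k=P_T(v^k)$, $\Delta_k=D_g(v^k,x^k)$ and
\begin{equation}\label{prox}
z^k={\rm argmin}\big\{\zeta(f(x^k,z))+D_g(z,x^k):z\in T(v^k)\big\}.
\end{equation}
Denote the minimal value in \eqref{prox} by $-\gamma_k$. If $\Delta_k=\gamma_k=0$, stop. Otherwise, let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ for which $y=x^k+\alpha(z^k-x^k)$ satisfies
\begin{equation}\label{ls}
\zeta\big(f(y,z^k)-f(y,x^k)\big)\le-\frac{\gamma_k}2\qquad\text{and}\qquad 8M\alpha\|z^k-x^k\|^2\le\gamma_k .
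\end{equation}
Put $y^k=x^k+\alpha_k(z^k-x^k)$ and $\eta_k=\alpha_k\gamma_k/8$.

\medskip
\noindent{\bf 4. Branching}: For $t>0$, let ${\cal N}_k(t)$ be the family of the sets
\[
\big\{w\in E:M\langle w-v^k,u\rangle\ge t/2\big\},\qquad u\in\Gamma[t/(4M^2)].
\]
If $\Delta_k=0$, put ${\cal F}_k=\{E\}$. Otherwise, ${\cal F}_k$ consists of the members of ${\cal N}_k(\Delta_k/2)$ and the half-space
\begin{equation}\label{cutF}
\big\{w\in E:D_g(w,x^k)-D_g(w,v^k)\le\Delta_k/2\big\}.
\end{equation}
If $\eta_k=0$, put ${\cal H}_k=\{E\}$. Otherwise, ${\cal H}_k$ consists of the members of ${\cal N}_k(\eta_k)$ and the sets
\begin{equation}\label{cutH}
\big\{w\in E:\langle f(y^k,w),c\rangle\le2\eta_k+M\|y^k-v^k\|^2\big\},\qquad c\in\Lambda[\eta_k/M].
\end{equation}
For each $F\in{\cal F}_k$ and $H\in{\cal H}_k$, attach to the selected leaf a child carrying $Q\cap F\cap H$.

\bigskip

Each iteration involves finitely many convex programs. If $\Lambda$ is a singleton and $\Gamma=\{0\}$, then at most one child of each node carries a nonempty set, so there is no actual branching.

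\begin{theorem}\label{main}
Under G1--G3 and A1--A3, Algorithm BEML is well defined, and the following statements hold for every $v^0\in K$.
\begin{itemize}
\item[i)] If $RD(f,T)\neq\emptyset$, then there are only finitely many restarts.
\item[ii)] If there are only finitely many restarts, then either the algorithm stops with $v^k\in S(f,T)$, or $\{v^k\}$ and $\{x^k\}$ converge strongly to the same point of $S(f,T)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Under G1--G3 and A1--A3, Algorithm BEML stops at a solution or converges strongly to one in each of the following cases.
\begin{itemize}
\item[i)] $T$ is quasi $D_g$-nonexpansive and $DS(f,T)\ne\emptyset$. The sets $\Lambda$ and $\Gamma$ are arbitrary.
\item[ii)] $T$ is quasi $D_g$-nonexpansive, $\dim Y<\infty$, $\Lambda=\Sigma$, and \eqref{WD} has a solution.
\item[iii)] $T$ is $\Gamma$-Lipschitz, and \eqref{QD} has a solution $p$ such that $f(\cdot,p)$ is Lipschitz on bounded sets. If $\dim Y<\infty$ and $\Lambda=\Sigma$, then ``$\in-C$'' in \eqref{QD} may be weakened to ``$\notin\intC$''.
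\item[iv)] $T$ is $\Gamma$-Lipschitz, $\dim Y<\infty$, $\Lambda=\Sigma$, $f$ is $\Gamma$-monotone, and $S(f,T)\neq\emptyset$.
\end{itemize}
\end{corollary}

Both results are proved at the end of the section. We first check that the steps can be carried out.

\begin{proposition}\label{well}
Algorithm BEML is well defined, $\gamma_k\ge0$, and
\begin{equation}\label{depth}
\xi(f(y^k,x^k))\ge4\eta_k,\qquad M\|y^k-x^k\|^2\le\eta_k .
\end{equation}
For each bounded set $B$ there is a bounded set $B'$, independent of $k$ and $M$, such that $x^k\in B$ implies $y^k,z^k\in B'$. If the algorithm stops at iteration $k$, then $v^k\in S(f,T)$.
\end{proposition}
\begin{proof}
Rule \eqref{rule} leads from a node of finite value to a child of finite value, so $Q\neq\emptyset$. By Lemma \ref{basic}, the objective in \eqref{prox} is continuous, strictly convex and coercive. Hence $z^k$ exists and is unique. The objective vanishes at $x^k\in T(v^k)$, so $\gamma_k\ge0$. For $x^k\in B$ this gives $D_g(z^k,x^k)\le L\|z^k-x^k\|$, and Lemma \ref{basic}(i) yields $B'$.

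If $\gamma_k=0$, then $z^k=x^k$ and $\alpha=1$ satisfies \eqref{ls}. Let $\gamma_k>0$. As $\alpha\to0$, the left side of the first inequality in \eqref{ls} tends to $\zeta(f(x^k,z^k))\le-\gamma_k$, by A1 and A2. So both inequalities hold for small $\alpha$. For $c\in\Lambda$, convexity and \eqref{ls} give
\begin{align*}
0=\langle f(y^k,y^k),c\rangle&\le\langle f(y^k,x^k),c\rangle+\alpha_k\langle f(y^k,z^k)-f(y^k,x^k),c\rangle\\
&\le\langle f(y^k,x^k),c\rangle-4\eta_k .
\end{align*}
This is the first inequality in \eqref{depth}, and the second is immediate from \eqref{ls}. The sets in Step 4 are closed and convex by Lemma \ref{basic}(ii). Finally, if $\Delta_k=\gamma_k=0$, then $v^k=x^k\in T(v^k)$ and Lemma \ref{basic}(iii) applies.
\end{proof}

\begin{lemma}\label{survive}
For each $p\in RD(f,T)$ there is $M_0$ with the following property: whenever $M\ge M_0$, some leaf of the current tree carries a set containing $p$.
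\end{lemma}
\begin{proof}
The set $B_0=\{v\in K:D_g(v,v^0)\le D_g(p,v^0)\}$ is bounded. So is $P_T(B_0)$, by \eqref{R1} and G2. By Proposition \ref{well}, there is a bounded set $B$ with $B_0\subset B\subset K$, independent of $M$, such that $v^k\in B_0$ implies $y^k\in B$. Let $L$ be the constant of Definition \ref{RD} for $B$, and put
\[
M_0=\max\Big\{L,\ \|p-v^0\|,\ \sup_{y\in B}\|f(y,p)\|\Big\}.
\]
Let $M\ge M_0$. The set at the root contains $p$. It suffices to show that if the selected set $Q$ contains $p$, then $p$ lies in a member of ${\cal F}_k$ and in a member of ${\cal H}_k$.

So let $p\in Q$. Then $v^k\in B_0$, $y^k\in T(v^k)\cap B$ and $\|p-v^k\|\le2M$. If $M|p-v^k|_\Gamma\ge t>0$, then some $u\in\Gamma[t/(4M^2)]$ satisfies
\[
M\langle p-v^k,u\rangle\ge t-M\cdot2M\cdot\frac t{4M^2}=\frac t2,
\]
so $p$ lies in a member of ${\cal N}_k(t)$.

For ${\cal F}_k$, we may therefore assume that $M|p-v^k|_\Gamma<\Delta_k/2$. Then $p$ lies in \eqref{cutF} by \eqref{R1}. For ${\cal H}_k$, we may assume that $M|p-v^k|_\Gamma<\eta_k$. By \eqref{R2}, some $c\in\Lambda$ satisfies
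\[
\langle f(y^k,p),c\rangle\le\eta_k+M\|y^k-v^k\|^2 .
\]
Since $\|f(y^k,p)\|\le M$, replacing $c$ by a nearest point of $\Lambda[\eta_k/M]$ changes the left side by at most $\eta_k$. Hence $p$ lies in one of the sets \eqref{cutH}.
\end{proof}

In the next three propositions we assume that the algorithm does not stop and restarts only finitely often. We consider only the iterations from the last restart on, so $M$ is fixed.

\begin{proposition}\label{select}
The sequence $\{v^k\}$ converges strongly to a point $\bar x\in K$. Moreover, there is an infinite set $I$ of indices such that, for each $k\in I$, the point $\bar x$ lies in a member of ${\cal F}_k$ and in a member of ${\cal H}_k$.
\end{proposition}
\begin{proof}
Let $\rho_k(\sigma)$ be the value of an existing node $\sigma$ during the descent of iteration $k$. The set at a child is contained in the set at its parent, so $\rho_k(\sigma)$ is nondecreasing in $k$. All finite values are bounded by the supremum of $D_g(\cdot,v^0)$ on $B(v^0,M)$. Hence, for fixed $\sigma$ and $n$, the sequence $\lfloor2^n\rho_k(\sigma)\rfloor$ is eventually constant.

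We construct a branch $\sigma_0,\sigma_1,\dots$ such that, for each $n$, the descent passes through $\sigma_n$ for all large $k$. Let $\sigma_0$ be the root, and suppose that $\sigma_n$ has been found. This node receives its children at some iteration $k_n$. There are finitely many of them, and their numbers \eqref{rule} are eventually constant. So eventually the same child is always chosen, and we call it $\sigma_{n+1}$.

The sets $Q_{\sigma_n}$ are nonempty, bounded, closed, convex and decreasing. By reflexivity, their intersection $Q_\infty$ is nonempty. Put
\[
\bar x=\Pi_{Q_\infty}(v^0),\qquad I=\{k_n:n\ge0\}.
\]
The second assertion holds because $\bar x\in Q_{\sigma_{n+1}}$ for every $n$.

Fix $n$, and let $k$ be so large that the descent passes through $\sigma_n$. Then $v^k\in Q_{\sigma_n}$. The current tree is finite, so some $\sigma_j$ with $j\ge n$ is currently a leaf. Its set contains $\bar x$, and hence $\rho_k(\sigma_n)\le D_g(\bar x,v^0)$. By \eqref{rule}, a step of the descent from depth $i$ increases the value by less than $2^{-i}$. Summing over $i\ge n$ gives
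\[
D_g(v^k,v^0)\le\rho_k(\sigma_n)+2^{1-n}\le D_g(\bar x,v^0)+2^{1-n}.
\]
As $n$ is arbitrary, $\limsup_kD_g(v^k,v^0)\le D_g(\bar x,v^0)$, and all weak cluster points of the bounded sequence $\{v^k\}$ lie in $Q_\infty$. By weak lower semicontinuity of $D_g(\cdot,v^0)$ and uniqueness of the projection, they all equal $\bar x$. Thus $v^k\rightharpoonup\bar x$. The identity
\[
D_g(v^k,\bar x)=D_g(v^k,v^0)-D_g(\bar x,v^0)+\langle v^k-\bar x,g'(v^0)-g'(\bar x)\rangle
\]
now shows that $D_g(v^k,\bar x)\to0$, and G3 gives $v^k\to\bar x$.
\end{proof}

\begin{proposition}\label{feas}
We have $\bar x\in T(\bar x)$ and $x^k\to\bar x$.
\end{proposition}
\begin{proof}
By A3 there is a convergent sequence $w^k\in T(v^k)$. Since $D_g(x^k,v^k)\le D_g(w^k,v^k)$, the sequence $\{x^k\}$ is bounded.

Let $k\in I$ and $\Delta_k>0$. If $\bar x$ lies in a member of ${\cal N}_k(\Delta_k/2)$, then $\Delta_k\le4M|\bar x-v^k|_\Gamma$. Otherwise $\bar x$ lies in \eqref{cutF}. The affine function defining that set equals $\Delta_k$ at $v^k$ and is at most $\Delta_k/2$ at $\bar x$, so
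\[
\Delta_k\le2\|g'(v^k)-g'(x^k)\|\,\|v^k-\bar x\|.
\]
Hence $\Delta_k\to0$ along $I$. It follows that, along $I$,
\[
D_g(\bar x,x^k)=\Delta_k+g(\bar x)-g(v^k)-\langle\bar x-v^k,g'(x^k)\rangle\to0 .
\]
By G3, $x^k\to\bar x$ along $I$, and A3 gives $\bar x\in T(\bar x)$.

We can now choose $w^k\in T(v^k)$ with $w^k\to\bar x$ along the whole sequence. By \eqref{three}, $D_g(w^k,x^k)\le D_g(w^k,v^k)\to0$. As above, this implies $D_g(\bar x,x^k)\to0$, so $x^k\to\bar x$.
\end{proof}

\begin{proposition}\label{opt}
We have $\bar x\in S(f,T)$.
\end{proposition}
\begin{proof}
The sequences $\{y^k\}$ and $\{z^k\}$ are bounded by Proposition \ref{well}. Since $x^k-v^k\to0$, \eqref{depth} gives $M\|y^k-v^k\|^2\le\eta_k+o(1)$.

Let $k\in I$ and $\eta_k>0$. If $\bar x$ lies in a member of ${\cal N}_k(\eta_k)$, then $\eta_k\le2M|\bar x-v^k|_\Gamma$. Otherwise $\bar x$ lies in the set \eqref{cutH} for some $c\in\Lambda$. Then \eqref{depth} and Lemma \ref{basic}(ii) give
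\[
4\eta_k\le\langle f(y^k,x^k),c\rangle\le\langle f(y^k,\bar x),c\rangle+L\|x^k-\bar x\|\le3\eta_k+o(1).
\]
Thus $\alpha_k\gamma_k=8\eta_k\to0$ along $I$.

We claim that $\gamma_k\to0$ along $I$. If not, $\gamma_k\ge\gamma>0$ on an infinite set $I'\subset I$, and $\alpha_k\to0$ along $I'$. For large $k\in I'$, the stepsize $\alpha_k/\theta$ was rejected although it satisfies the second inequality in \eqref{ls}. So $\hat y^k=x^k+(\alpha_k/\theta)(z^k-x^k)$ violates the first one. Both $\hat y^k$ and $x^k$ tend to $\bar x$ along $I'$. By A2, $f(\hat y^k,\cdot)-f(x^k,\cdot)\to0$ uniformly on bounded sets, and therefore
\[
-\frac{\gamma_k}2<\zeta\big(f(\hat y^k,z^k)-f(\hat y^k,x^k)\big)=\zeta(f(x^k,z^k))+o(1)\le-\gamma_k+o(1).
\]
This contradicts $\gamma_k\ge\gamma$ and proves the claim.

Given $w\in T(\bar x)$, choose $w^k\in T(v^k)$ with $w^k\to w$. By \eqref{prox},
\[
\zeta(f(x^k,w^k))+D_g(w^k,x^k)\ge-\gamma_k .
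\]
Passing to the limit along $I$ gives $\zeta(f(\bar x,w))+D_g(w,\bar x)\ge0$. Lemma \ref{basic}(iii) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The algorithm is well defined by Proposition \ref{well}. Each restart doubles $M$. If $RD(f,T)\ne\emptyset$, then Lemma \ref{survive} shows that the root has finite value whenever $M\ge M_0$, so no further restart occurs. This proves (i). Statement (ii) follows from Proposition \ref{well} if the algorithm stops, and from Propositions \ref{select}--\ref{opt} otherwise.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
If $w\in-C$, then $\xi(w)\le0$ for every $\Lambda$. If $\Lambda=\Sigma$, then \eqref{sep} shows that $w\notin\intC$ means $\xi(w)\le0$, and that $w\notin-\intC$ means $\zeta(w)\ge0$. So $RD(f,T)\ne\emptyset$ by Proposition \ref{suff}: use its part (i) in the first two cases, part (ii) in the third and part (iii) in the fourth. Now apply Theorem \ref{main}.
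\end{proof}

\section{Examples and complexity bounds}\label{s4}

The first example shows that Corollary \ref{cor} is false for Algorithm SEML, so a change of algorithm was needed.

\begin{example}\label{ex1}
Let $E=Y=\re$, $C=\re_+$, $K=[0,1]$, $g(x)=x^2$, and
\[
f(x,y)=y-x,\qquad T(v)=\big[\tfrac{1+v}3,\,1\big].
\]
Conditions B1--B4 of \cite{Mo} hold and $f$ is monotone. The unique solution is $1/2$. It satisfies \eqref{QD}, but $DS(f,T)=\emptyset$.

Run SEML from $v^0=0$ with its parameter $\gamma_k\equiv1$. In the notation of \cite[Section 3]{Mo}, we find $x^k=z^k=y^k=(1+v^k)/3$ and $w^k=1/3$. Also $L_0=\re$, and
\[
L_k=\big(-\infty,\tfrac{x^k+1/3}2\big]\quad(k\ge1),\qquad M_k=\big[\tfrac{x^k+v^k}2,\infty\big).
\]
This gives $v^1=1/6$, $v^2=5/18$ and $v^3=19/54>1/3$. Hence $L_3\cap M_3=\emptyset$, and $v^4$ does not exist. By Corollary \ref{cor}(iv), BEML with $\Gamma=\{-1,1\}$ finds $1/2$ or converges to it from every starting point.
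\end{example}

\begin{example}\label{ex2}
Let $\Omega\subset\re^d$ be bounded and open, $E=K=H^1_0(\Omega)$, $Y=\re^m$ and $C=\re^m_+$. Take Lipschitz maps $b_i:L^2(\Omega)\to L^2(\Omega)$ and $\Psi:L^2(\Omega)\to H_0^1(\Omega)$, and consider the implicit obstacle problem given by
\[
f_i(x,y)=\int_\Omega\nabla x\cdot\nabla(y-x)+b_i(x)(y-x),\qquad T(v)=\{y\in E:y\le\Psi(v)\text{ a.e.}\}.
\]
By Rellich's theorem, we can choose $\Gamma$ with $|\cdot|_\Gamma=\|\cdot\|_{L^2}$. The set $T(v)$ is the translate of a fixed cone by $\Psi(v)$, so $T$ is $\Gamma$-Lipschitz. Conditions A1 and A2 hold, and $f_i(x,y)+f_i(y,x)\le{\rm Lip}(b_i)|x-y|_\Gamma^2$. By Corollary \ref{cor}(iv), BEML converges in $H^1_0(\Omega)$ to a solution whenever one exists. No smallness, monotonicity or order property of $b_i$ or $\Psi$ is required.

In the same way, the corollary covers every solvable vector quasi-variational inequality in $\re^n$ with finitely many locally Lipschitz operators and a Hausdorff-Lipschitz constraint map with nonempty closed convex values.
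\end{example}

We turn to the compactness assumptions. A {\it deterministic method} is a rule which, at each step, chooses a point $x$, receives the function $f(x,\cdot)$ and the set $T(x)$, and then outputs an iterate. Its choices depend only on the answers received so far. BEML is of this form if iterates are repeated as needed. The next proof uses a resisting oracle in the sense of \cite{NY}.

\begin{theorem}\label{imposs}
Let $E=K=\re\times\ell^2$. For each of the following two classes of solvable problems, and for every deterministic method, there is a problem in the class on which the iterates do not converge to a solution, even weakly.
\begin{itemize}
\item[i)] Problems satisfying B1--B4 with $T\equiv E$, $Y=\re\times\ell^2$ and $C=\{(t,w):\|w\|\le t\}$, for which \eqref{WD} is solvable.
\item[ii)] Scalar problems satisfying B1--B4 with $f$ linear and monotone and $T$ Hausdorff-Lipschitz, for which \eqref{QD} is solvable.
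\end{itemize}
\end{theorem}

Thus $\dim Y<\infty$ cannot be omitted from Corollary \ref{cor}(ii), and the compact seminorm cannot be replaced by the norm in Corollary \ref{cor}(iii) and (iv).

\begin{proof}
Let $h:\ell^2\to[0,\infty)$ be $1$-Lipschitz with a zero $q$. Write $x=(s,u)$ and $y=(t,w)$. For (i), put
\[
f(x,y)=\Big(\frac{h(u)}{1+|s|}(t-s),\ w-u\Big).
\]
This bifunction is affine in $y$ and Lipschitz on bounded sets. The point $p=(0,q)$ satisfies \eqref{WD}, because the first component of $f(x,p)$ is at most $h(u)\le\|q-u\|$. For (ii), put
\[
f(x,y)=t-s,\qquad T(x)=[s-h(u),s]\times\{u\}.
\]
Here $T$ is Hausdorff-Lipschitz and every point is a fixed point, so B4 holds. The point $p=(0,q)$ satisfies \eqref{QD}, because $T(p)=\{p\}$. In both cases $S(f,T)=\re\times h^{-1}(0)$, and the answer to a query $(s,u)$ is determined by $h(u)$.

Fix a unit vector $e_0\in\ell^2$. We maintain two pairs $(q_+,\delta_+)$ and $(q_-,\delta_-)$, initially $(e_0,1)$ and $(-e_0,1)$, and answer each query using the current function
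\begin{equation}\label{hfun}
h(u)=\min_\pm\big(\|u-q_\pm\|^2+\delta_\pm^2\big)^{1/2}.
\end{equation}
Let $o^k$ be the $\ell^2$-component of the $k$-th iterate. After seeing it, we update the pair with sign $-$ if $\langle o^k,e_0\rangle\ge0$, and the pair with sign $+$ otherwise. The update is
\[
(q,\delta)\longmapsto\big(q+\tfrac{\sqrt3}2\delta e,\ \tfrac12\delta\big),
\]
where $e$ is a unit vector orthogonal to $e_0$, to $q$ and to the $\ell^2$-components of all queries so far. It does not change \eqref{hfun} at these queries, and it preserves $\langle q_\pm,e_0\rangle=\pm1$.

Both pairs converge. From now on let $(q_\pm,\delta_\pm)$ denote their limits, and define $h$ by \eqref{hfun}. This function is $1$-Lipschitz and agrees with all answers. Its zeros are those points $q_\pm$ whose pair was updated infinitely often, so it has a zero. If $o^k\rightharpoonup q_+$, then $\langle o^k,e_0\rangle\to1$. In that case the pair with sign $+$ is updated only finitely often, and $q_+$ is not a zero. The same argument applies to $q_-$. Hence $\{o^k\}$ does not converge weakly to a zero of $h$.
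\end{proof}

The tree in BEML may grow exponentially with its depth. Our last result shows that an exponential cost is inherent in the weak dual condition, even without constraints. Let ${\cal V}_m$ be the class of $m$-tuples of $1$-Lipschitz maps $A_1,\dots,A_m:\ell^2\to\ell^2$ for which some $p$ with $\|p\|\le1$ satisfies
\begin{equation}\label{VM}
\max_{1\le i\le m}\langle A_i(y),y-p\rangle\ge0\qquad\forall y\in\ell^2 .
\end{equation}
This is \eqref{WD} for $f(x,y)=(\langle A_i(x),y-x\rangle)_{i\le m}$, $C=\re^m_+$ and $T\equiv K=\ell^2$. The solutions are the zeros of
\[
{\rm res}(x)=d\big(0,{\rm conv}\{A_1(x),\dots,A_m(x)\}\big).
\]
Let $N_m(\varepsilon)$ be the least number of evaluations of $(A_1,\dots,A_m)$ with which a deterministic method can find a point with ${\rm res}(x)\le\varepsilon$ for every tuple in ${\cal V}_m$. If $p$ is a strong dual solution, then $O(\varepsilon^{-2})$ extragradient steps for $A_1$ suffice \cite{DL}.

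\begin{theorem}\label{complex}
There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that
\[
2^{c_1/\varepsilon^2}\le N_m(\varepsilon)\le2^{c_2m/\varepsilon^2}\qquad\text{for all }m\ge3\text{ and }0<\varepsilon\le\varepsilon_0 .
\]
\end{theorem}

Without a dual condition, exponential lower bounds are known for Brouwer fixed points \cite{HPV}. The difficulty here is to hide the solution while keeping \eqref{VM}. We use the theorem of Benyamini and Sternfeld \cite{BS} that the unit sphere of an infinite-dimensional normed space is a Lipschitz retract of its closed unit ball. Extending such a retraction by $z/\|z\|$, we obtain a Lipschitz map $\nu:\ell^2\to\ell^2$ with
\begin{equation}\label{nu}
\|\nu(z)\|=1,\qquad\langle\nu(z),z\rangle\ge-1\qquad\forall z\in\ell^2 .
\end{equation}
The upper bound uses the standard technique of chaining over nets.

\begin{proof}[Proof of the lower bound]
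By repeating maps, we may assume $m=3$. Fix $n\ge1$. Let ${\cal W}$ be the set of binary words of lengths $1,\dots,n$, and call the words of length $n$ leaves. For a leaf $\tau$, let $q_\tau\in\re^{\cal W}$ be the indicator vector of its nonempty prefixes, so $\|q_\tau\|=\sqrt n$. Let $P$ be the convex hull of these vectors. A point $\mu\in P$ corresponds to a probability distribution of a random leaf $\omega$, with $\mu={\mathbb E}\,q_\omega$. The {\it mass} $\mu_\sigma$ is the probability that $\omega$ begins with $\sigma$.

\smallskip
{\it Step 1: three vector fields on $P$.} Let $\psi(t)=\max\{0,\min\{t-0.5,\,0.95-t\}\}$. If $\sigma=\pi0$ for a possibly empty word $\pi$, put $r_\sigma=(\min\{\mu_{\pi0},\mu_{\pi1}\}-1/3)_+$. If $\sigma$ ends in $1$, put $r_\sigma=0$.

At most one $r_\sigma$ is nonzero. Indeed, two words $\pi\ne\pi'$ with $r_{\pi0},r_{\pi'0}>0$ would both have mass above $2/3$. So one of them, say $\pi'$, would extend a child of the other. The remaining child of $\pi$ has mass above $1/3$, which is impossible.

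Define
\[
a_\sigma=(\psi(\mu_\sigma)^2,r_\sigma)\in\re^2,\qquad s=\sum_\sigma\psi(\mu_\sigma)^2,\qquad r=\sum_\sigma r_\sigma\le1,\qquad W=1+s,
\]
and $\|a\|^2=\sum_\sigma\|a_\sigma\|^2$. Then $\|a\|^2\le\min\{s,s^2\}+r^2$. Treating $s\le1$ and $s>1$ separately, we get
\begin{equation}\label{anorm}
\|a\|^2\le W,\qquad\|a\|^2\le4(s^2+r^2)/W .
\end{equation}
Let $t_\sigma$ be the sum of $a_{\sigma'}$ over the nonempty prefixes $\sigma'$ of $\sigma$, and let $t_\sigma^-=t_\sigma-a_\sigma$. The points $t_\sigma/W$ and $t^-_\sigma/W$ lie in $[0,1]^2$. This square is contained in the triangle with vertices $b_1=(0,0)$, $b_2=(2,0)$, $b_3=(0,2)$. Define $u_i(\mu)\in\re^{\cal W}$ by
\[
u_i(\mu)_\sigma=\Big\langle a_\sigma,\ \frac{t_\sigma+t_\sigma^-}{2W}-b_i\Big\rangle,\qquad i=1,2,3 .
\]
Clearly $\|u_i\|\le3\|a\|$.

Each $u_i$ is $12$-Lipschitz on $P$. To see this, differentiate almost everywhere along a segment in $P$ traversed at unit speed. We have $\|\dot a\|\le2$. By the Cauchy--Schwarz inequality, the derivatives of $W$ and of the first coordinate of $t_\sigma$ are at most $2\sqrt s$ in absolute value. The second coordinate of $t_\sigma$ equals a maximum of numbers $r_{\sigma'}$, so it is $1$-Lipschitz. Hence the derivatives of $t_\sigma/W$ and $t_\sigma^-/W$ have norm at most $(3+2\sqrt2)/\sqrt W\le6/\sqrt W$. By \eqref{anorm},
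\[
\|\dot u_i\|\le3\|\dot a\|+6\|a\|/\sqrt W\le12 .
\]

{\it Step 2: an inequality valid for every leaf.} Fix $\mu$ and a leaf $\tau$. Choose convex weights $\lambda_i$ with $\sum_i\lambda_ib_i=t_\tau/W$. Telescoping gives $\langle u_i,q_\omega\rangle=\|t_\omega\|^2/(2W)-\langle b_i,t_\omega\rangle$ for every leaf $\omega$. Therefore
\[
\sum_i\lambda_i\langle u_i,\mu-q_\tau\rangle=\frac{{\mathbb E}\|t_\omega-t_\tau\|^2}{2W}.
\]
The numerator is at least the sum of the variances of the two coordinates of $t_\omega$. The events ``$\omega$ begins with $\sigma$'' with $\psi(\mu_\sigma)>0$ have probabilities in $(0.5,0.95)$, so they are nested. Any two of their indicators, equal or not, have covariance at least $0.5\cdot0.05=1/40$. Thus the first variance is at least $s^2/40$. The second is at least $2r^2/9$, because $r_\sigma>0$ implies $1/3<\mu_\sigma<2/3$. By \eqref{anorm},
\begin{equation}\label{margin}
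\sum_i\lambda_i\langle u_i,\mu-q_\tau\rangle\ge\frac{s^2+r^2}{80W}\ge\frac{\|a\|^2}{320}.
\end{equation}

Let $u^\tau(\mu)\in\re^{\cal W}$ have the entry $(\mu_\sigma-1/2)_+$ at each leaf $\sigma\ne\tau$, and zeros elsewhere. Then $\langle u^\tau,\mu-q_\tau\rangle\ge\|u^\tau\|^2$. Put $G=\|a\|^2+\|u^\tau\|^2$ and $\delta=0.03^4/640$. We claim that
\begin{equation}\label{cover}
\mu_\tau<0.9\quad\Longrightarrow\quad G\ge640\,\delta .
\end{equation}
Take the longest word, possibly empty, of mass at least $0.9$. If it is a leaf, then it differs from $\tau$, and $\|u^\tau\|\ge0.4$. Otherwise, either one of its children $\sigma$ has mass in $[0.53,0.9)$, and then $\psi(\mu_\sigma)\ge0.03$, or both children have mass above $0.37$, and then $r\ge0.03$. This proves \eqref{cover}.

\smallskip
{\it Step 3: the problems.} Identify $\ell^2$ isometrically with $\re^{\cal W}\times\ell^2$. For $x=(w,z)$, let $\mu$ be the metric projection of $w$ onto $P$. Fix a Lipschitz function $\chi:\re\to[0,1]$ equal to $1$ on $(-\infty,0.5]$ and to $0$ on $[0.9,\infty)$. Put
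\[
A_i^\tau(x)=\big(u_i(\mu)+u^\tau(\mu)+1600(w-\mu),\ \ \delta\chi(\mu_\tau)\nu(z)\big),\qquad p_\tau=(q_\tau,0).
\]
These maps are Lipschitz with a constant $L_0$ independent of $n$ and $\tau$.

The vector $\bar u=\sum_i\lambda_iu_i+u^\tau$ satisfies $\|\bar u\|^2\le10G$, and $\langle\bar u,\mu-q_\tau\rangle\ge G/320$ by \eqref{margin}. The projection satisfies $\langle w-\mu,w-q_\tau\rangle\ge\|w-\mu\|^2$. Using \eqref{nu} and then \eqref{cover}, we obtain
\begin{align*}
\sum_i\lambda_i\langle A_i^\tau(x),x-p_\tau\rangle
&\ge\frac G{320}-\sqrt{10G}\,\|w-\mu\|+1600\|w-\mu\|^2-\delta\chi(\mu_\tau)\\
&\ge\frac G{640}-\delta\chi(\mu_\tau)\ge0 .
\end{align*}
So \eqref{VM} holds for $A^\tau$ with $p=p_\tau$.

Define $A^*_i$ in the same way, but with no leaf omitted in $u^\tau$ and with $\chi$ replaced by $1$. If $\mu_\tau\le1/2$, then $A^\tau_i(x)=A^*_i(x)$ for all $i$, and the residual of $A^\tau$ at $x$ is at least $\delta$. For each $x$, at most one leaf has $\mu_\tau>1/2$. Now answer the queries of a method using $A^*$. If it makes fewer than $2^n-1$ queries, then some leaf $\tau$ has $\mu_\tau\le1/2$ at all queries and at the output. On $A^\tau$ the method behaves in the same way, and returns a point with residual at least $\delta$.

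Finally, the rescaled maps $x\mapsto A_i^\tau(\sqrt n\,x)/(L_0\sqrt n)$ form a tuple in ${\cal V}_3$. Hence $N_3(\varepsilon)\ge2^n-1$ whenever $n<\delta^2/(L_0\varepsilon)^2$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $\beta=\varepsilon/8$. Let ${\rm res}(v)>\varepsilon$, and let $V$ be the span of $A_1(v),\dots,A_m(v)$. By separation, some unit vector $d\in V$ satisfies $\langle A_i(v),d\rangle\ge\varepsilon$ for all $i$.

Put $Z_0=\{v\}$. For $j\ge1$, let $Z_j$ be a $2\beta4^{-j}$-net of $(v+V)\cap B(v,2\beta)$. By the volume bound, we may assume that $Z_j$ has at most $4^{(j+1)m}$ points. Let $U_0(v)$ be a $1/2$-net of the unit sphere of $V$ with at most $5^m$ points. For $j\ge1$, let $U_j(v)$ consist of the normalizations of the nonzero vectors $A_i(z)-A_i(z')$ with $i\le m$, $z\in Z_j$ and $z'\in Z_{j-1}$. For every $j\ge0$, the set $U_j(v)$ has at most $2^{(4j+3)m}\le2^{3m4^j}$ elements. We claim that
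\begin{equation}\label{good}
\langle e,v-p\rangle\ge2^j\beta/3\qquad\text{for some }j\ge0\text{ and }e\in U_j(v).
\end{equation}

Let $w$ be the orthogonal projection of $p-v$ onto $V$. If $\|w\|>\beta$, then \eqref{good} holds with $j=0$. Otherwise, $y=v+w-\beta d$ lies in $(v+V)\cap B(v,2\beta)$, and $\langle A_i(v),p-y\rangle=\beta\langle A_i(v),d\rangle\ge8\beta^2$ for all $i$. By \eqref{VM} and the Lipschitz property, some $i$ satisfies
\[
0\ge\langle A_i(y),p-y\rangle\ge8\beta^2+\langle A_i(y)-A_i(v),p-v\rangle-4\beta^2 .
\]
Let $z_j$ be a point of $Z_j$ nearest to $y$. Then $z_0=v$, $z_j\to y$ and $\|z_j-z_{j-1}\|\le10\beta4^{-j}$. The last display says that
\[
\sum_{j\ge1}\langle A_i(z_j)-A_i(z_{j-1}),v-p\rangle\ge4\beta^2 .
\]
So for some $j$, the $j$-th term is at least $2^{-j}\cdot4\beta^2$. Dividing it by $\|A_i(z_j)-A_i(z_{j-1})\|\le10\beta4^{-j}$ proves \eqref{good}.

Call $v\mapsto v-(2^j\beta/3)e$, with $e\in U_j(v)$, a move of cost $4^j$. A move satisfying \eqref{good} decreases $\|v-p\|^2$ by at least $4^j\beta^2/9$. Since $\|p\|\le1$, any sequence of such moves starting from $0$ has total cost at most $R=9/\beta^2$. By \eqref{good}, a maximal such sequence ends at a point with residual at most $\varepsilon$.

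It therefore suffices to try all sequences of moves from $0$ of total cost at most $R$. There are at most $2^R$ sequences of costs, and each is realized by at most $2^{3mR}$ sequences of moves. At each point reached, the sets $U_j(v)$ with $4^j\le R$ require at most $2(4R)^m$ evaluations. Since $R=576/\varepsilon^2$, the upper bound follows.
\end{proof}

\begin{remark}
The upper bound is attained by the search just described, which knows $\varepsilon$ and the Lipschitz constant. We do not claim it for BEML. Its proof is valid for every $m$, but we have not determined the order of $N_2(\varepsilon)$.
\end{remark}

\end{document}
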